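# The Price of the Kink: Minimax Rates for the Identified Set with an Interval-Censored Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the identified set of a partially linear projection can be estimated when the outcome is bracketed. The set is defined by finitely many directional inequalities, and the $p$ controls are uniformly distributed. The treatment regression has Hölder smoothness $s$, the other nuisance functions have smoothness $t$, and the treatment residual obeys a conditional margin condition with exponent $\alpha\ge0$. For all known $(s,t,\alpha)$ we find the minimax Hausdorff rate up to a power of $\log N$. At $\alpha=1$ and $s<p/2$ it is the square of the first-stage rate, even if every other nuisance function is known. The $N^{-1/4}$ requirement of debiased machine learning therefore cannot be relaxed by any power of $N$, although it can be for an observed outcome. Without a margin condition, root-$N$ estimation is possible if both $s$ and $t$ exceed $p/2$, and impossible if either is below $p/2$. In the former case a saddle point of the orthogonal moment estimates the non-smooth term with no assumption on the kink remainder.

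## 1. Introduction

Wages and incomes are often recorded in brackets. A regression coefficient is then identified only up to a convex set (Beresteanu and Molinari, 2008; Bontemps, Magnac and Maurin, 2012). With controls $X$, a treatment $D$ and a bracket of width $\Delta$, the boundary of this set in direction $q$ involves
$$
\mathrm E\big[\Delta\,(q'(D-\eta(X)))_+\big],\qquad \eta(X)=\mathrm E[D\mid X],
$$
so an unknown regression sits inside a kink. Semenova (2023) and Korobka and Semenova (2026, henceforth KS) orthogonalize this term with a second nuisance function $\pi$, the width-weighted probability of a positive residual. KS obtain root-$N$ results under two conditions. Their Assumption 4.8 makes the remainder from the kink quadratic, and their Assumption 4.9 requires, among other things, that $\eta$ be estimated at rate $o(N^{-1/4})$. One might expect the second condition to be loose. For an observed outcome, second-order corrections reach the parametric rate in Hölder models in which $\eta$ is estimable only at rate $N^{-1/6}$ (Robins et al., 2008, 2009).

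This paper shows how far the two conditions can be weakened over Hölder classes. Let $X$ be uniform on $[0,1]^p$. Let $\eta$ have smoothness $s=ap$, and let $\pi$ and the regression of the lower bracket have smoothness $t=bp$. Suppose that, given $X$, the residual falls within $u$ of the kink with probability $O(u^\alpha)$. We prove that the minimax Hausdorff rate is $N^{-r}$ up to a power of $\log N$, where $r=\min\{r_0,r_1,r_2\}$ and
$$
r_0=\frac{2m}{1+2m},\qquad r_1=\frac{a+\max\{a\alpha,b\}}{1+2a},\qquad r_2=\frac{a(1+\alpha)}{1+2a\min\{\alpha,1\}},
\tag{1.1}
$$
with $m=\min\{\tfrac12,2a,a+b\}$. The exponent $r_0$ is the known one for an observed outcome. The exponents $r_1$ and $r_2$ are the cost of the brackets.

The main contribution is the lower bound. We place a faint comb of atoms near the mean of the treatment, so that the identified set depends on the parity of $\eta(x)$ measured in units of the comb spacing. The data cannot reveal this parity. A compensating change in the remaining mass keeps $\pi\equiv1/2$, and so the bound with exponent $r_2$ holds even when $\pi$ is known. At $\alpha=1$, where Assumption 4.8 of KS holds, $N^{-r_2}$ is the square of the first-stage rate. Their threshold $N^{-1/4}$ is thus sharp in its exponent.

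A second contribution is that smoothness of $\pi$ can replace the margin condition. The orthogonal moment is convex in $\eta$ and affine in $\pi$, and the true pair is a saddle point of its expectation. Minimizing over one nuisance function and maximizing over the other controls the kink remainder with no assumption on the law of the residual near zero. If $s,t>p/2$ and the residual has no atom at zero, the saddle value has the same first-order expansion as the infeasible moment, for any distribution of the controls.

The closest lower bounds are of three kinds. Robins et al. (2009) treat smooth functionals such as the expected conditional covariance; the exponent $r_0$ and the arguments we use for it follow that work and Robins et al. (2008). Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) prove that first-order debiasing is optimal for various smooth functionals when only the accuracy of a black-box first stage is known; see also Gu et al. (2026) and Hu and Simchi-Levi (2026) for the point-identified partially linear model. Our bounds apply to procedures that know the smoothness classes and the design, in models where those smooth functionals are easier to estimate. Finally, Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020) study non-smooth norms of a Gaussian signal, and Nemirovski (2000) studies worst-case functionals of limited smoothness. We borrow the method of moment-matching priors from this literature. Its $L_1$ exponent $a/(1+2a)$ is the limit of $r_1$ at $\alpha=0$ as $b\downarrow0$. Those problems have no second nuisance function, and to our knowledge the regimes of (1.1) in which $\pi$ matters, as well as the bound with $\pi$ known, are new.

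Adversarial fitting of nuisance functions is used for linear functionals by Hirshberg and Wager (2021) and Chernozhukov et al. (2021), and convex duality is used for partially identified effects by Ji, Lei and Spector (2023). Our expansion of the saddle value follows the reasoning for minimax stochastic programs in Shapiro (2008).

**Structure of the paper.** Section 2 defines the model and the estimator. Section 3 constructs the least favourable examples, Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2. Setup

### 2.1. Framework

We observe $N$ i.i.d. copies of $(X,D,Y_L,Y_U)$, with $X\in[0,1]^p$, $D\in\mathbb R^d$ and $\Delta:=Y_U-Y_L\ge0$. Fix unit vectors $q_1,\dots,q_L$ that span $\mathbb R^d$ and form a set symmetric about the origin. With $V:=D-\eta(X)$, define
$$
\ell(X):=\mathrm E[Y_L\mid X],\qquad \pi_l(X):=\mathrm E[\Delta\mathbf 1\{q_l'V>0\}\mid X],
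$$
$$
\Sigma:=\mathrm E[VV'],\qquad \gamma:=\mathrm E[VY_L],\qquad \psi_l:=\mathrm E[\Delta(q_l'V)_+].
$$
The target is the polyhedron of KS (Section 3.2),
$$
\Theta_I:=\{\theta\in\mathbb R^d:\ q_l'\Sigma\theta\le q_l'\gamma+\psi_l,\ \ l=1,\dots,L\}.
\tag{2.1}
$$
It contains $\Sigma^{-1}\mathrm E[VY]$ for every $Y$ between $Y_L$ and $Y_U$. The choice $Y=Y_L+\Delta\mathbf 1\{q_l'V>0\}$ makes the $l$-th inequality bind. A set estimator is a non-empty compact random set, and its loss is the Hausdorff distance $d_H$ to $\Theta_I$.

Let $\mathcal H^s(M)$ be the Hölder ball on $[0,1]^p$. Its members have all derivatives of order less than $s$ bounded by $M$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. Fix $s,t>0$ and $\alpha\ge0$, and put $a=s/p$ and $b=t/p$.

**Assumption 2.1 (Design).** (1) $\|D\|$, $|Y_L|$ and $\Delta$ are at most $M$. (2) $X$ is uniform on $[0,1]^p$, and the eigenvalues of $\Sigma$ are at least $1/M$.

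**Assumption 2.2 (Smoothness).** $q'\eta\in\mathcal H^s(M)$ for every unit vector $q$, and $\ell,\pi_1,\dots,\pi_L\in\mathcal H^t(M)$.

**Assumption 2.3 (Margin).** Almost surely, $\mathrm P(|q_l'V|\le u\mid X)\le Mu^\alpha$ for all $u>0$ and all $l$.

Let $\mathcal P$ be the set of laws that satisfy the three assumptions. Throughout, $M\geq1$ is fixed and exceeds a constant that depends only on $\alpha$ and the directions. Assumption 2.3 is vacuous at $\alpha=0$, and a bounded conditional density gives $\alpha=1$. Constants in $\lesssim$ do not depend on $N$ or on the law in $\mathcal P$.

When a direction $q_l$ is fixed, we write $T=q_l'D$ and abbreviate $q_l'\eta,\pi_l,\psi_l$ to $\eta,\pi,\psi$. The non-smooth part of the orthogonal moment of KS, evaluated at trial nuisance functions $(f,g)$, is
$$
\lambda(f,g):=\Delta\,(T-f(X))_+-g(X)\,(T-f(X)).
\tag{2.2}
$$
We denote its expectation by $\Lambda(f,g)$ and its sample mean by $\Lambda_N(f,g)$.

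### 2.2. Proposed procedure

A *resolution* is a number $k\in\{1,2^p,4^p,\dots\}$. It divides $[0,1]^p$ into $k$ congruent dyadic cubes, called cells. Let $\mathcal V_k$ consist of the functions that are polynomials of degree at most $\lceil s\vee t\rceil$ on each cell. Let $\Pi_k$ be the $L^2$ projection on $\mathcal V_k$, with kernel $\Pi_k(x,y)$. Define $k_0,k_1,k_2$ as the smallest resolutions with
$$
k_0^{1+2m}\ge N^2,\qquad k_1^{1+2a}\ge N,\qquad k_2^{1+2a(\alpha\wedge1)}\ge N.
\tag{2.3}
$$
Then $k_1\le k_2\le k_0$, $k_2\le2^pN$ and $k_0\ge N$. For $n$ observations of two variables $A$ and $B$, the second-order covariance estimator is
$$
\widehat C(A,B):=\frac1n\sum_iA_iB_i-\frac1{n(n-1)}\sum_{i\ne j}A_i\,\Pi_{k_0}(X_i,X_j)\,B_j.
$$
We also use two sieves, in which the sums run over resolutions:
$$
\mathcal F:=\Big\{\sum_{k\le k_2}f_k:\ f_k\in\mathcal V_k,\ \|f_k\|_\infty\le C_0k^{-a}\Big\},\qquad
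\mathcal G:=\Big\{\sum_{k\le k_1}g_k:\ g_k\in\mathcal V_k,\ \|g_k\|_\infty\le C_0k^{-b}\Big\}.
$$
The constant $C_0$ is large enough that $\Pi_{k_2}\mathcal H^s(M)\subset\mathcal F$ and $\Pi_{k_1}\mathcal H^t(M)\subset\mathcal G$. Such a constant exists by (A.1) below and telescoping.

**Algorithm 2.1 (Rate-optimal set estimator).** Inputs: $(s,t,\alpha,M)$.

1. *Smooth terms.* Set $\widehat\Sigma_{ij}=\widehat C(D^{(i)},D^{(j)})$ and $\widehat\gamma_i=\widehat C(D^{(i)},Y_L)$, where $D^{(i)}$ is the $i$-th coordinate of $D$.

2. *Kink terms.* For each direction, proceed as follows.

   (a) If $\alpha<1$ and $a\alpha<b\wedge\frac12$, set $\widehat\psi=\min_{f\in\mathcal F}\max_{g\in\mathcal G}\Lambda_N(f,g)$.

   (b) Otherwise, let $\widehat\eta(x)$ be the average of $T_i\Pi_{k_1}(x,X_i)$ over the first half of the sample. On the second half compute $\widehat\psi=\widehat C\big(\Delta\mathbf 1\{T>\widehat\eta(X)\},\,T-\widehat\eta(X)\big)$.

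3. *Set.* Let $\widehat\rho$ be the smallest $\rho\ge0$ for which $\{z:q_l'z\le q_l'\widehat\gamma+\widehat\psi_l+\rho\ \ \forall l\}$ is non-empty. Report the image $\widehat\Theta_I$ of this polyhedron, at $\rho=\widehat\rho$, under $\widehat\Sigma^{-1}$. If $\widehat\Sigma$ is singular, report $\{0\}$.

## 3. Examples

The two examples have a scalar treatment, uniform $X$, $Y_L\equiv0$ and $\Delta\equiv1$. The identified set is then $[-\bar\theta,\bar\theta]$, where $\bar\theta=\psi/\sigma^2$, $\psi=\mathrm E V_+$ and $\sigma^2=\mathrm EV^2$. Lemma A.3 embeds them in any dimension $d$.

### 3.1. A comb that records parity

Fix smooth functions $\varphi,\chi$ with values in $[0,1]$ and compact support in $(0,1)^p$, such that $\varphi=1$ on the support of $\chi$ and $\bar\chi:=\int\chi>0$. Let $\varphi_j,\chi_j$ be their rescalings to the $j$-th cell at resolution $k$.

Let $\mathsf U$ be the uniform law on $\{-2,-1,1,2\}$, let $\delta_z$ be the point mass at $z$, and put
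$$
\mathsf S_1:=\delta_2-\delta_1,\qquad \mathsf S_2:=3\delta_1-\delta_{-1}-2\delta_2.
$$
Both signed measures have total mass zero. Adding $\mathsf S_1$ raises the mean by one and leaves the mass of $(0,\infty)$ unchanged. Adding $\mathsf S_2$ raises that mass by one and leaves the mean unchanged.

The comb has $J=\lceil\log N\rceil$ teeth, located at $hz_0,\dots,hz_{J-1}$ with
$$
z_i:=i+\tfrac12-\tfrac14(-1)^i.
$$
Each cell carries a label $\omega_j\in\{0,\dots,J\}$. For $x$ in cell $j$, write $\mu_x=\mu\chi_j(x)$, and let the law of $D$ given $X=x$ be
$$
(1-J\mu_x)\,\mathsf U+\mu_x\sum_{i<J}\delta_{hz_i}+\Big(h\omega_j\varphi_j(x)-h\mu_x\sum_{i<J}z_i\Big)\mathsf S_1+\kappa\mu_x\Big(\omega_j-\frac J2\Big)\mathsf S_2.
\tag{3.1}
$$
Here $\kappa\in\{0,1\}$, and for a small constant $c>0$ and an exponent $\beta\ge a\alpha$,
$$
h:=\frac{c\,k^{-a}}{J},\qquad \mu:=\frac{c^{1+\alpha}k^{-\beta}}{J^{1+\alpha}}.
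\tag{3.2}
$$
Since $Jh\le c$ and $J\mu\le ch^\alpha$, for small $c$ the measure (3.1) is a probability law that gives each of $\pm1,\pm2$ mass at least $1/8$.

The mean of (3.1) is $h\omega_j\varphi_j(x)$. Where $\mu_x>0$ it equals $h\omega_j$, so exactly $\omega_j$ teeth lie below it. Hence
$$
\eta(x)=h\omega_j\varphi_j(x),\qquad \pi(x)=\tfrac12+(1-\kappa)\mu_x\big(\tfrac J2-\omega_j\big).
\tag{3.3}
$$
Moreover $\sum_{i<\omega}(\omega-z_i)=\omega^2/2+\frac14\mathbf 1\{\omega\text{ odd}\}$. Because $\mathrm E[V_+\mid X]=\mathrm E[(-V)_+\mid X]$, summing over the atoms below the mean gives
$$
\begin{aligned}
\mathrm E[V_+\mid X=x]={}&(1-J\mu_x)\frac{3+2\eta(x)}4-\kappa\mu_x\Big(\omega_j-\frac J2\Big)(1+\eta(x))\\
&+\frac{h\mu_x\omega_j^2}2+\frac{h\mu_x}4\mathbf 1\{\omega_j\text{ odd}\}.
\end{aligned}
\tag{3.4}
$$
The law (3.1) is affine in the label, whereas (3.4) is a quadratic polynomial plus a parity term. The lower bounds rest on this contrast.

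### 3.2. Two calibrations

**Example 1 (varying sign probability).** Take $k=k_1$, $\kappa=0$ and $\beta=\max\{a\alpha,b\}$. The mass of the comb is limited by the margin condition and by the smoothness of $\pi$.

**Example 2 (known sign probability).** Take $k=k_2$, $\kappa=1$ and $\beta=a\alpha$. Now $\pi\equiv1/2$, so its smoothness imposes no limit. The compensation through $\mathsf S_2$ carries information about the label, which is why the cells are smaller when $\alpha<1$.

In Example $i$, (2.3) and (3.2) give
$$
h\mu\asymp N^{-r_i}(\log N)^{-2-\alpha},\qquad w:=Jh+\kappa J\mu\le2c\sqrt{k/N}.
\tag{3.5}
$$

## 4. Formal results

### 4.1. The minimax rate

We call $a\wedge b=\frac12>a\alpha$ the *boundary case*. In that case $r=1/2$.

**Theorem 4.1 (Minimax Rate).** *Let $r=\min\{r_0,r_1,r_2\}$, with the exponents of (1.1).*

*(1) There is $c_0>0$ such that*
$$
\liminf_{N\to\infty}\ \inf_{\widehat\Theta}\ \sup_{P\in\mathcal P}\ \mathrm P\Big(d_H(\widehat\Theta,\Theta_I)\ge c_0N^{-r}(\log N)^{-2-\alpha}\Big)\ge\frac14.
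\tag{4.1}
$$
*The logarithm can be omitted if $r=r_0$.*

*(2) The estimator of Algorithm 2.1 satisfies $d_H(\widehat\Theta_I,\Theta_I)=O_P(N^{-r})$ uniformly over $\mathcal P$, except in the boundary case, where the bound is $O_P(N^{-1/2}\log N)$.*

Solving $r=1/2$ gives the frontier for the parametric rate.

**Corollary 4.1 (Root-$N$ Frontier).** *Outside the boundary case, $\Theta_I$ can be estimated at rate $N^{-1/2}$ uniformly over $\mathcal P$ if and only if $s\ge p/4$, $s+t\ge p/2$, and*
$$
\alpha s\ge p/2\qquad\text{or}\qquad \min\{s,t\}>p/2.
\tag{4.2}
$$

The first two conditions are those for an observed outcome. Condition (4.2) is due to the brackets. It requires either a strong enough margin or that both Hölder balls be Donsker classes. In the second alternative, no amount of smoothness in one nuisance function compensates for a deficit in the other. The leading special cases are as follows.

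| Case | Minimax exponent |
|---|---|
| Observed outcome ($\Delta\equiv0$) | $r_0$ |
| Brackets, $\alpha=1$ | $\min\{\frac12,\ \frac{2s}{2s+p}\}$, for every $t$ |
| Brackets, no margin ($\alpha=0$) | $\min\{\frac12,\ \frac sp,\ \frac{s+t}{2s+p}\}$ |

For instance, at $p=10$ and $s=t=3$ the three exponents are $1/2$, $3/8$ and $3/10$.

### 4.2. Sharpness of the first-stage rate

The guarantees of KS are pointwise in the law, while (4.1) concerns the worst case. The next result shows that the obstruction is also present at a fixed law. Let $\mathcal P_1\subset\mathcal P$ be the submodel with $Y_L\equiv0$ and $\Delta\equiv1$. Let $\mathcal P_2\subset\mathcal P_1$ be the submodel in which also $\pi_l\equiv1/2$ for every $l$.

**Theorem 4.2 (Known Nuisance Functions and a Fixed Law).** *Let $i\in\{1,2\}$ and suppose $r_i<1/2$.*

*(1) The bound (4.1) holds with $(\mathcal P_i,r_i)$ in place of $(\mathcal P,r)$.*

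*(2) For every $r'>r_i$ and every sequence of set estimators $\widehat\Theta_N$, there is a law in $\mathcal P_i$, not depending on $N$, under which $\limsup_N\mathrm P\big(d_H(\widehat\Theta_N,\Theta_I)>N^{-r'}\big)\ge1/4$.*

Take $\alpha=1$ and $s<p/2$. By Lemma A.1, Assumption 4.8 of KS holds on $\mathcal P_2$. The functions $\ell$ and $\pi_l$ are known there, and $\eta$ can be estimated at the rate $g_N=N^{-s/(2s+p)}$, whose exponent ranges over $(0,1/4)$. Since $N^{-r_2}=g_N^2$, no procedure improves by a power of $N$ on the squared first-stage error in their bias bound.

Their Assumption 4.8 cannot simply be deleted either, if the conclusion is to hold uniformly. Take Example 2 with $\alpha=0$ and $1/4<a<1/2$. The constant first stage $(\widehat\eta,\widehat\ell,\widehat\pi)=(0,0,1/2)$ has errors at most $N^{-a}$, $0$ and $0$, so it satisfies their Assumption 4.9. Yet the proof of Theorem 4.2 shows that every estimator has error of order at least $N^{-a}(\log N)^{-2}$ at some law of this example.

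### 4.3. Estimation without a kink condition

Smoothness above $p/2$ does replace Assumption 4.8, provided the two nuisance functions are fitted jointly. The distribution of $X$ on $[0,1]^p$ is now arbitrary and unknown.

**Theorem 4.3 (Oracle Expansion).** *Suppose Assumptions 2.1(1) and 2.2 hold with $s,t>p/2$, and fix a direction $q_l$. Let $(\widetilde f,\widetilde g)$ be a saddle point of $\Lambda_N$ on $\mathcal H^s(2M)\times\mathcal H^t(2M)$, minimizing in $f$ and maximizing in $g$, and let $\widetilde\psi=\Lambda_N(\widetilde f,\widetilde g)$.*

*(1) $\mathrm E|\widetilde\psi-\psi|\lesssim N^{-1/2}$, uniformly over these laws.*

*(2) At every such law with $\mathrm P(q_l'V=0)=0$, the pair $(\widetilde f,\widetilde g)$ converges in probability to $(\eta,\pi)$ in $L^2(P)$, and $\widetilde\psi=\Lambda_N(\eta,\pi)+o_P(N^{-1/2})$.*

In part (2), $\sqrt N(\widetilde\psi-\psi)$ is therefore asymptotically normal, with the variance of the infeasible moment $\lambda(\eta,\pi)$. KS obtain the same expansion for the cross-fitted moment from their Assumptions 4.8 and 4.9.

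## 5. Conclusion

Bracketing the outcome can make the estimation problem harder by a power of $N$, and (1.1) gives that power for Hölder nuisance functions and uniform controls. Under a margin condition with $\alpha=1$, the exponent in the $N^{-1/4}$ requirement on the treatment regression is sharp. The condition on the kink remainder can be exchanged for smoothness above $p/2$ of both nuisance functions, and neither threshold can be lowered.

Several questions remain. We do not determine the exact power of $\log N$, nor whether the parametric rate is attainable in the boundary case. Algorithm 2.1 uses the smoothness indices and the distribution of the controls. The lower bounds remain valid when these are unknown, but need not be attained. The dimension and the number of directions are fixed throughout.

## Appendix A. Proofs

### A.1. Auxiliary statements

Write $\langle f,g\rangle=\mathrm E[f(X)g(X)]$. The spaces $\mathcal V_k$ are nested and have dimension of order $k$. Rescaling a cell to the unit cube and applying Taylor's theorem gives
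$$
\begin{gathered}
|\Pi_k(x,y)|\lesssim k,\qquad \int\Pi_k(x,y)^2dy\lesssim k,\qquad\|\Pi_kf\|_\infty\lesssim\|f\|_\infty,\\
\sup_{f\in\mathcal H^s(M)}\|f-\Pi_kf\|_\infty\lesssim k^{-a},\qquad\sup_{g\in\mathcal H^t(M)}\|g-\Pi_kg\|_\infty\lesssim k^{-b}.
\end{gathered}
\tag{A.1}
$$
The first lemma adds a sign and a bound to the bias decomposition used by KS.

**Lemma A.1 (Kink Remainder).** *Under Assumption 2.1(1), for bounded $f$ and $g$,*
$$
\Lambda(f,g)=\psi+\mathcal K(f)+\langle g-\pi,f-\eta\rangle,
\tag{A.2}
$$
*where $0\le\mathcal K(f)\le M\,\mathrm E\big[|f-\eta|\,\mathbf 1\{|T-\eta|\le|f-\eta|\}\big]$. Under Assumption 2.3, also $\mathcal K(f)\le M^2\,\mathrm E|f-\eta|^{1+\alpha}$.*

**Lemma A.2 (Covariance Estimator).** *Let $X$ be uniform, $n\asymp N$, $|A|\le M$ and $\mathrm EB^2<\infty$. Let $m_A$ and $m_B$ be the regressions of $A$ and $B$ on $X$. Then $\widehat C(A,B)$ has mean $\mathrm E[AB]-\langle m_A,\Pi_{k_0}m_B\rangle$ and variance $\lesssim N^{-2r_0}\,\mathrm EB^2$.*

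Call a law with $d=1$ a *scalar design* if it has the following properties:

- $X$ is uniform, $|D|\le2$, $|Y_L|\le1$, and $\Delta$ is a constant in $\{0,1\}$;
- $|\eta|\le1/2$ and $\sigma^2:=\mathrm EV^2\ge1/2$;
- $\eta\in\mathcal H^s(1)$ and $\ell,\pi,\Delta-\pi\in\mathcal H^t(1)$;
- $\mathrm P(V=0)=0$, and $\mathrm P(|V|\le u\mid X)\le(4u)^\alpha$ for all $u>0$.

Its upper endpoint is $\bar\theta=(\gamma+\psi)/\sigma^2$.

**Lemma A.3 (Reduction to a Scalar Treatment).** *There is a fixed randomization of the data that maps every scalar design to a law in $\mathcal P$ with $\max_{\theta\in\Theta_I}q_1'\theta=\bar\theta$. It leaves $(X,Y_L,Y_U)$ unchanged. If $\Delta\equiv1$ and $\pi\equiv1/2$, the image has $\pi_l\equiv1/2$ for all $l$.*

Since $|\max_{\theta\in\widehat\Theta}q_1'\theta-\bar\theta|\le d_H(\widehat\Theta,\Theta_I)$, it suffices to prove the lower bounds for randomized estimators of $\bar\theta$ in scalar designs.

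We use the usual reduction to testing. Suppose two priors put $\bar\theta$ within $G/4$ of two numbers at distance at least $G$, each with probability at least $1-\epsilon$. Suppose the two mixture laws of the sample are at total variation distance $\tau$. Then, under some law in the support of the priors, any estimator satisfies
$$
\mathrm P\big(|\widehat\theta-\bar\theta|\ge G/4\big)\ge\frac{1-\tau}2-\epsilon.
\tag{A.3}
$$
Indeed, the test that selects the number nearer to $\widehat\theta$ has average error probability at least $(1-\tau)/2$.

**Lemma A.4 (Parity Cannot Be Detected).** *Let $i\in\{1,2\}$ with $r_i<1/2$, and let $c$ be small. Fix a dyadic cube $Q$ of volume $v$. Off $Q$, fix a conditional law of $D$ on $[-2,2]$ with variance at least one. On the cells inside $Q$ use Example $i$. There is $c_1>0$ such that, for all large $N$ and every estimator $\widehat\theta$, some choice of labels gives*
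$$
\mathrm P\big(|\widehat\theta-\bar\theta|\ge c_1v\,N^{-r_i}(\log N)^{-2-\alpha}\big)\ge\tfrac13.
$$

### A.2. Proofs of auxiliary lemmas

**Proof of Lemma A.1.** For real $y$ and $e$,
$$
0\le(y-e)_+-y_++e\mathbf 1\{y>0\}\le|e|\,\mathbf 1\{|y|\le|e|\}.
$$
Take $y=T-\eta(X)$ and $e=(f-\eta)(X)$, and let $\mathcal K(f)$ be the expectation of $\Delta$ times the middle expression. Then $\mathrm E[\Delta(T-f)_+]=\psi+\mathcal K(f)-\langle\pi,f-\eta\rangle$. Adding $-\mathrm E[g(T-f)]=\langle g,f-\eta\rangle$ gives (A.2). The last claim follows by conditioning on $X$. ∎

**Proof of Lemma A.2.** The mean is immediate. The kernel $A_1\Pi_{k_0}(X_1,X_2)B_2$ has conditional expectations $A_1\Pi_{k_0}m_B(X_1)$ and $B_2\Pi_{k_0}m_A(X_2)$. By (A.1), both have second moment $\lesssim\mathrm EB^2$, and the kernel itself has second moment $\lesssim k_0\mathrm EB^2$. Hoeffding's variance formula gives the bound $(N^{-1}+k_0N^{-2})\mathrm EB^2\lesssim N^{-2r_0}\mathrm EB^2$. ∎

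**Proof of Lemma A.3.** If $d=1$, replace $D$ by $q_1D$. Otherwise, every $q_l\ne\pm q_1$ has a non-zero projection on $q_1^\perp$. Hence $q_1^\perp$ has a basis $e_1,\dots,e_{d-1}$ with $|q_l'e_j|\ge4$ for all such $l$ and all $j$. Replace $D$ by $q_1D+W$, where $W$ is independent of the data and uniform on $\{\pm e_j\}$. The new residual is $q_1V+W$.

In the directions $\pm q_1$ the projected residual is $\pm V$, with nuisance functions $\pi$ and $\Delta-\pi$. In any other direction it has absolute value at least one and the sign of $q_l'W$, so $\pi_l\equiv\Delta/2$. Also $\Sigma=\sigma^2q_1q_1'+\mathrm EWW'$. Assumptions 2.1–2.3 therefore hold for large $M$. The first inequality in (2.1) reads $q_1'\theta\le\bar\theta$, and it binds at a point of $\Theta_I$. ∎

**Proof of Lemma A.4.** Take $N$ large enough that $J\ge3$ and $Q$ is a union of $vk$ cells.

*Step 1: priors.* Let $\nu_0$ and $\nu_1$ be the Binomial$(J,1/2)$ law conditioned to be even and odd, respectively. The $J$-th finite difference of a polynomial of degree less than $J$ vanishes:
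$$
\sum_{\omega=0}^J(-1)^\omega\binom J\omega\omega^n=0,\qquad 0\le n<J.
$$
So $\nu_0$ and $\nu_1$ share their moments of order less than $J$. Under prior $\iota\in\{0,1\}$, draw the labels independently from $\nu_\iota$.

*Step 2: separation.* Integrating (3.4) and the conditional variance of (3.1) over the cells gives
$$
\psi=\psi_{\rm out}+\frac1k\sum_j\Big(R_1(\omega_j)+\frac{\bar\chi h\mu}4\mathbf 1\{\omega_j\text{ odd}\}\Big),\qquad
\sigma^2=\sigma^2_{\rm out}+\frac1k\sum_jR_2(\omega_j).
$$
Here $\psi_{\rm out}$ and $\sigma^2_{\rm out}$ are the contributions from outside $Q$. The functions $R_1$ and $R_2$ are polynomials of degree at most two, with oscillation $\lesssim w$ on $[0,J]$. Each sum $k^{-1}\sum_jR(\omega_j)$ therefore has the same mean under both priors. Its standard deviation is $\lesssim w/\sqrt k\lesssim N^{-1/2}$, by (3.5).

The four outer atoms have mass at least $1/8$, so $\sigma^2$ and its prior mean $\sigma_*^2$ lie in $[1,4]$. Consequently, under prior $\iota$,
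$$
\bar\theta=\theta_*+\iota G+O_P(N^{-1/2}),\qquad G:=\frac{v\bar\chi h\mu}{4\sigma_*^2},
$$
with $\theta_*$ common to both priors. By (3.5) and $r_i<1/2$, we have $\sqrt NG\to\infty$.

*Step 3: total variation.* Condition on $X_1,\dots,X_N$. Under either mixture, the treatments in different cells are then independent, and those outside $Q$ have the same law under both. Relative to its value at label $0$, the law (3.1) has density $1+\omega_j\xi(x,D)$. The function $\xi$ has conditional mean zero at label $0$, and $|\xi|\le8(h+3\kappa\mu)\le24w/J$.

Let cell $j$ contain $n_j$ observations. For a subset $S$ of them, let $\xi_S$ be the product of their values of $\xi$. The mixture density in the cell is
$$
\sum_S\xi_S\int\omega^{|S|}\,d\nu_\iota(\omega).
$$
The $\xi_S$ are orthogonal under the reference law. By Step 1, the terms with $|S|<J$ do not depend on $\iota$, and the moments of order $n$ differ by at most $J^n$. The difference between the two densities thus has squared $L^2$ norm at most $\sum_{n\ge J}\binom{n_j}n(24w)^{2n}$.

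Now $\mathrm E\binom{n_j}n\le(N/k)^n/n!$, and $(24w)^2N/k\le1$ for $c\le1/48$. Total variation is subadditive over independent components, so Jensen's inequality gives
$$
\tau\le k\Big(\sum_{n\ge J}\frac1{n!}\Big)^{1/2}\le2^pN\sqrt{e/J!}\longrightarrow0.
$$
The claim follows from (A.3) and (3.5). ∎

### A.3. Proofs of the main results

We prove Theorem 4.2 first, since Theorem 4.1 uses it.

**Proof of Theorem 4.2.**

*Step 1: the examples are scalar designs.* By (3.3), $\eta$ is a sum of bumps supported inside distinct cells, with amplitudes at most $ck^{-a}$. Each bump has Hölder norm of order $s$ at most a constant times $c$. Since the supports are disjoint, the norm of the sum is at most twice that bound. In Example 1 the same reasoning applies to $\pi-1/2$ with order $t$, because $J\mu\le ck^{-b}$. In Example 2, $\pi\equiv1/2$.

For the margin, the teeth lie at distance at least $h/4$ from $\eta(x)$ wherever they have positive mass, and their total mass is at most $J\mu\le h^\alpha$. The outer atoms lie at distance at least $1/2$. Thus $\mathrm P(|V|\le u\mid X)$ is zero for $u<h/4$, at most $h^\alpha$ for $h/4\le u<1/2$, and at most one otherwise. In each case it is at most $(4u)^\alpha$.

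Lemma A.4 with $Q=[0,1]^p$ and Lemma A.3 now prove part (1).

*Step 2: a fixed law.* We may assume $r'<1/2$. Let $\widehat\theta_N$ be the estimator of $\bar\theta$ induced by $\widehat\Theta_N$. Start from $N_0=1$ and the law $P^{(0)}$ under which $D\sim\mathsf U$ independently of $X$.

Given $N_{n-1}$ and $P^{(n-1)}$, choose a dyadic cube $Q_n\subset[2^{-n},2^{1-n}]^p$ of volume at most $2^{-n}N_{n-1}^{-2}$. Apply Lemma A.4 on $Q_n$, with $P^{(n-1)}$ outside it. As $r'>r_i$, we obtain $N_n>N_{n-1}$ and a law $P^{(n)}$ under which
$$
\mathrm P\big(|\widehat\theta_{N_n}-\bar\theta(P^{(n)})|>2N_n^{-r'}\big)\ge\tfrac13.
$$

Let $P$ use the $n$-th comb on $Q_n$ for every $n$, and $\mathsf U$ elsewhere. Step 1 applies to each $P^{(n)}$, since all bumps have disjoint supports. The nuisance functions converge uniformly and Hölder balls are closed, so $P$ is a scalar design whose image lies in $\mathcal P_i$.

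The conditional laws under $P$ and $P^{(n)}$ differ on a set of $x$ of measure at most $N_n^{-2}$. Their samples of size $N_n$ are therefore within $N_n^{-1}$ in total variation, and their endpoints differ by $O(N_n^{-2})$. Hence, under $P$, the event $|\widehat\theta_{N_n}-\bar\theta|>N_n^{-r'}$ has probability at least $1/3-o(1)$. This proves part (2). ∎

**Proof of Theorem 4.1(1).** If $r<r_0$, then $r=r_i<1/2$ for some $i\in\{1,2\}$, and Theorem 4.2(1) applies. It remains to prove a lower bound of order $N^{-r_0}$. We include the argument, which adapts that of Robins et al. (2009) to the ratio $\gamma/\sigma^2$.

*Step 1: construction.* Let $\Delta\equiv0$ and $k=k_0$, and give the cells independent uniform signs $\varepsilon_j$. For $x$ in cell $j$ and $z,y\in\{-1,1\}$, set
$$
\mathrm P(D=z,Y_L=y\mid X=x)=\tfrac14\big(1+\tfrac12zy+\varepsilon_j\varphi_j(x)(h_1z+h_2y)\big).
$$
With $\bar\varphi=\int\varphi^2$, we have $\gamma=\frac12-h_1h_2\bar\varphi$ and $\sigma^2=1-h_1^2\bar\varphi$. Therefore
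$$
\bar\theta-\tfrac12=\bar\varphi\,h_1(h_1/2-h_2)/\sigma^2.
$$

If $r_0=1/2$, take $h_1=h_2=0$ and change the coefficient of $zy$ from $1/2$ to $1/2+cN^{-1/2}$. This moves $\bar\theta$ by $cN^{-1/2}$ at a Kullback–Leibler cost of $O(c^2)$, and (A.3) gives the claim.

Now let $r_0<1/2$, so that $m=a+a\wedge b$. Take $h_2=ck^{-b}$ if $b\le a$, and $h_2=0$ otherwise. The alternative has $h_1=ck^{-a}$, and the null has $0$ in place of $h_1$. For small $c$ these are scalar designs. Their endpoints differ by at least $\bar\varphi H/4$, where $H:=h_1(h_1+h_2)\asymp c^2k^{-m}\asymp c^2N^{-r_0}$.

*Step 2: divergence.* Condition on the controls and use the reference law $(1+zy/2)/4$. One observation has density $1+\varepsilon_j\xi^\iota$ under hypothesis $\iota$, where $\xi^\iota$ is centred, $|\xi^\iota|\le2(h_1+h_2)\le1/2$ and $|\xi^1-\xi^0|\le2h_1$.

In a cell with $n$ observations, the mixture density is $\sum_{|S|\text{ even}}\xi_S^\iota$, and it is at least $2^{-n}$. For $|S|\ge2$, telescoping gives $|\xi^1_S-\xi^0_S|\le8H$, and these differences are orthogonal across $S$. There are at most $\binom n22^{n-2}$ such sets. The $\chi^2$ divergence in the cell is thus $\lesssim H^2n(n-1)4^{n-2}$.

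For $n\sim\text{Binomial}(N,1/k)$ and $k\ge N$,
$$
\mathrm E[n(n-1)4^{n-2}]\le(N/k)^2(1+3/k)^N\le e^3(N/k)^2.
$$
Summing over cells, the Kullback–Leibler divergence between the mixtures is $\lesssim H^2N^2/k\lesssim c^4$. For small $c$, Pinsker's inequality and (A.3) complete the proof. ∎

**Proof of Theorem 4.1(2).**

*Step 1: smooth terms.* By Lemma A.2, the bias of each entry of $\widehat\Sigma$ and $\widehat\gamma$ has the form $\langle m_A-\Pi_{k_0}m_A,\,m_B-\Pi_{k_0}m_B\rangle$. By (A.1) it is $\lesssim k_0^{-m}\lesssim N^{-r_0}$. The standard deviation obeys the same bound.

*Step 2: bias in case (a).* Here $k_1^{-a-b}\asymp N^{-r_1}$ and $k_2^{-a(1+\alpha)}\asymp N^{-r_2}$. The function $\Pi_{k_2}\eta-\eta$ is orthogonal to $\mathcal V_{k_2}$, which contains $\mathcal G$. For every $g\in\mathcal G$, Lemma A.1 therefore gives
$$
\Lambda(\Pi_{k_2}\eta,g)-\psi=\mathcal K(\Pi_{k_2}\eta)+\langle\Pi_{k_2}\pi-\pi,\ \Pi_{k_2}\eta-\eta\rangle\lesssim k_2^{-a(1+\alpha)}+k_1^{-a-b}.
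$$
Conversely, for every $f\in\mathcal F$ the function $f-\eta$ is uniformly within $O(k_1^{-a})$ of $\mathcal V_{k_1}$, and $\Pi_{k_1}\pi-\pi$ is orthogonal to $\mathcal V_{k_1}$. Since $\mathcal K\ge0$,
$$
\Lambda(f,\Pi_{k_1}\pi)-\psi\ge\langle\Pi_{k_1}\pi-\pi,\ f-\eta\rangle\ge-Ck_1^{-a-b}.
$$
Together these give $|\min_{\mathcal F}\max_{\mathcal G}\Lambda-\psi|\lesssim N^{-r_1}+N^{-r_2}$.

*Step 3: stochastic error in case (a).* Let $\mathfrak R(\mathcal F)=\mathrm E\sup_{f\in\mathcal F}|N^{-1}\sum_i\varepsilon_if(X_i)|$ be the Rademacher complexity. The sieves are uniformly bounded, and
$$
\lambda(f,g)=\Delta(T-f)_+-gT+\tfrac14\big((f+g)^2-(f-g)^2\big).
$$
Each term is a Lipschitz function of one of $f$, $g$, $f+g$ and $f-g$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
\mathrm E\sup_{\mathcal F\times\mathcal G}|\Lambda_N-\Lambda|\lesssim N^{-1/2}+\mathfrak R(\mathcal F)+\mathfrak R(\mathcal G).
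$$
By Cauchy–Schwarz, the $L^2$ unit ball of $\mathcal V_k$ has complexity $\lesssim\sqrt{k/N}$. Summing geometric series over the resolutions and using (2.3),
$$
\begin{aligned}
\mathfrak R(\mathcal F)&\lesssim N^{-1/2}\sum_{k\le k_2}k^{1/2-a}\lesssim N^{-1/2}+N^{-r_2}&&(a\ne\tfrac12),\\
\mathfrak R(\mathcal G)&\lesssim N^{-1/2}\sum_{k\le k_1}k^{1/2-b}\lesssim N^{-1/2}+N^{-r_1}&&(b\ne\tfrac12).
\end{aligned}
$$
If $a$ or $b$ equals $1/2$, the corresponding bound is $N^{-1/2}\log N$. This is $O(N^{-r})$ unless $r=1/2$. In case (a), $r=1/2$ forces $a\wedge b\ge1/2$, so the logarithm remains only in the boundary case. The min–max value moves by at most $\sup|\Lambda_N-\Lambda|$, so $\mathrm E|\widehat\psi-\psi|$ has the order claimed in the theorem.

*Step 4: case (b).* Put $\epsilon_N=N^{-a/(1+2a)}$. Rosenthal's inequality and (A.1) give $\sup_x\mathrm E|\widehat\eta(x)-\eta(x)|^u\lesssim\epsilon_N^u$ for every fixed $u>0$. The same bound holds with $\Pi_{k_0}\eta$ in place of $\eta$.

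Condition on the first half of the sample, and let $A=\Delta\mathbf 1\{T>\widehat\eta(X)\}$ and $B=T-\widehat\eta(X)$. Then $\mathrm E[AB]=\Lambda(\widehat\eta,0)$ and $\Pi_{k_0}m_B=\Pi_{k_0}\eta-\widehat\eta$. By Lemmas A.1 and A.2, the conditional bias of $\widehat\psi$ is
$$
\mathcal K(\widehat\eta)+\langle\pi-m_A,\ \Pi_{k_0}\eta-\widehat\eta\rangle+\langle\pi-\Pi_{k_0}\pi,\ \eta-\Pi_{k_0}\eta\rangle.
$$
Assumption 2.3 gives $|\pi-m_A|\le M^2|\widehat\eta-\eta|^\alpha$. The first two terms thus have expected absolute value $\lesssim\epsilon_N^{1+\alpha}$, and the third is $\lesssim N^{-r_0}$. The unconditional second moment of $B$ is bounded, so the variance bound of Lemma A.2 yields
$$
\mathrm E|\widehat\psi-\psi|\lesssim N^{-a(1+\alpha)/(1+2a)}+N^{-r_0}.
$$
The first exponent equals $r_2$ if $\alpha\ge1$, equals $r_1$ if $a\alpha\ge b$, and is at least $1/2$ if $a\alpha\ge1/2$. One of these holds in case (b), so the bound is $O(N^{-r})$.

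*Step 5: the set.* For $y\in\mathbb R^L$ let $Z(y)=\{z:q_l'z\le y_l\ \forall l\}$. Hoffman's (1952) bound states that $d(z,Z(y))\le C\max_l(q_l'z-y_l)_+$ whenever $Z(y)$ is non-empty, with $C$ depending only on the directions. Hence $d_H(Z(y),Z(y'))\le C\|y-y'\|_\infty$ when both sets are non-empty.

Take $y_l=q_l'\gamma+\psi_l$ and let $\widehat y$ be its estimate. Since $Z(y)$ is non-empty, $\widehat\rho\le\|\widehat y-y\|_\infty$. The polyhedron in Step 3 of the algorithm is therefore within $2C\|\widehat y-y\|_\infty$ of $Z(y)$. The set $Z(y)$ is bounded uniformly over $\mathcal P$, because the directions are symmetric and span $\mathbb R^d$. On the event $\|\widehat\Sigma-\Sigma\|\le1/(2M)$, it follows that
$$
d_H(\widehat\Theta_I,\Theta_I)\lesssim\|\widehat\Sigma-\Sigma\|+\|\widehat y-y\|_\infty.
$$
Steps 1–4 and Markov's inequality finish the proof. ∎

**Proof of Corollary 4.1.** We have $r_0=1/2$ if and only if $a\ge1/4$ and $a+b\ge1/2$. We have $r_1\ge1/2$ if and only if $\max\{a\alpha,b\}\ge1/2$, and $r_2\ge1/2$ if and only if $\max\{a\alpha,a\}\ge1/2$. The last two conditions together say that $a\alpha\ge1/2$ or $a\wedge b\ge1/2$. Outside the boundary case this is (4.2), and Theorem 4.1 applies. ∎

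**Proof of Theorem 4.3.** The two Hölder balls are convex and compact in the supremum norm. The function $\Lambda_N$ is continuous, convex in $f$ and affine in $g$, so a saddle point exists by the minimax theorem.

The map $(f,g)\mapsto\lambda(f,g)$ is Lipschitz in the supremum norm. The class of these functions is therefore bounded, with supremum-norm entropy $\lesssim\epsilon^{-p/(s\wedge t)}$. Since $p/(s\wedge t)<2$, it is Donsker under every law, and $\zeta_N:=\sup|\Lambda_N-\Lambda|$ satisfies $\mathrm E\zeta_N\lesssim N^{-1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.7.1, 2.5.6 and 2.14.2).

*Step 1: two-sided bound.* By (A.2), $\Lambda(f,\pi)\ge\psi=\Lambda(\eta,g)$ for all $f$ and $g$. The saddle property gives $\Lambda_N(\widetilde f,\pi)\le\widetilde\psi\le\Lambda_N(\eta,\widetilde g)$. Therefore
$$
(\Lambda_N-\Lambda)(\widetilde f,\pi)\ \le\ \widetilde\psi-\psi\ \le\ (\Lambda_N-\Lambda)(\eta,\widetilde g),
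\tag{A.4}
$$
which proves part (1).

*Step 2: uniqueness of the population saddle point.* Polynomials are dense in $L^2$ of the law of $X$. If $\|f-\eta\|_{P,2}>0$, choose a polynomial $u$ with $\langle u,f-\eta\rangle>0$. For small $\epsilon>0$ we have $\pi+\epsilon u\in\mathcal H^t(2M)$, so (A.2) gives $\max_g\Lambda(f,g)>\psi$.

If $\|g-\pi\|_{P,2}>0$, choose a polynomial $u$ with $\langle g-\pi,u\rangle<0$. Since $q_l'V$ has no atom at zero, Lemma A.1 gives
$$
\mathcal K(\eta+\epsilon u)\le M\epsilon\|u\|_\infty\,\mathrm P\big(|q_l'V|\le\epsilon\|u\|_\infty\big)=o(\epsilon).
$$
For small $\epsilon$ we have $\eta+\epsilon u\in\mathcal H^s(2M)$, so (A.2) gives $\min_f\Lambda(f,g)<\psi$.

*Step 3: expansion.* The saddle property and (A.4) imply
$$
\max_g\Lambda(\widetilde f,g)\le\psi+2\zeta_N,\qquad \min_f\Lambda(f,\widetilde g)\ge\psi-2\zeta_N.
$$
The maps $f\mapsto\max_g\Lambda(f,g)$ and $g\mapsto\min_f\Lambda(f,g)$ are continuous on compact sets. By Step 2, they are bounded away from $\psi$ outside any $L^2(P)$ neighbourhood of $\eta$ and of $\pi$, respectively. Hence $\widetilde f$ and $\widetilde g$ are consistent in $L^2(P)$. By asymptotic equicontinuity, both ends of (A.4) equal $(\Lambda_N-\Lambda)(\eta,\pi)+o_P(N^{-1/2})$. As $\Lambda(\eta,\pi)=\psi$, part (2) follows. ∎
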